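# An Exact Uniqueness Criterion for Optimal Domain-Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Invariant prediction looks for features that are informative about a response and related to it in the same way in every domain. In a fully observed acyclic causal model, the optimal set of such features is unique and has a closed form, wherever the domain shifts act on the features. A single latent confounder can destroy this property. We determine exactly which causal graphs retain it, allowing latent confounding, selection and feedback together. The optimal set is unique under every shift that admits an invariant set if and only if the graph has no *loose gate*, a type of node that we introduce. We then give a closed form for that set, which reduces to the known one in a directed acyclic graph. The criterion can be checked in polynomial time, although deciding uniqueness for one specified shift is coNP-complete. For acyclic graphs without selection, we also show that a single configuration accounts for every failure of uniqueness.

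## 1 INTRODUCTION

A classifier is often trained in a few domains and deployed in others. One way to make it transfer is to use only features given which the response is independent of the domain [Peters et al., 2016, Rojas-Carulla et al., 2018, Magliacane et al., 2018]. Many feature sets may be invariant in this sense, so it matters whether the causal structure singles out a best one.

Lingjærde et al. [2026] define an *optimal domain-invariant set*. They prove that, under a faithful directed acyclic graph (DAG), it is unique and equals an explicit subset of the Markov blanket. This subset is the stable blanket of Pfister et al. [2021]. Their theorem holds whichever features are shifted, which is important because the shifts are seldom known in advance. It excludes latent confounding, and the authors name this as a possible extension.

The closest work beyond DAGs is that of Xiang [2026], whose construction is also used by Kühne et al. [2026]. Xiang constructs stable blankets with hidden variables and cycles, and obtains uniqueness for cyclic graphs without hidden variables. With hidden variables, the construction and its uniqueness conditions start from a given placement of the interventions. For the related problem of covariate adjustment, Runge [2021] and Kim et al. [2026] characterize when an optimal set exists for a given treatment, and the latter show that deciding this is coNP-complete. To our knowledge, no earlier result identifies the graphs on which uniqueness holds for all shifts.

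In this paper, we identify that class. First, we give a necessary and sufficient criterion, together with a closed form for the optimal set (Theorem 1). The uniqueness theorem of Lingjærde et al. [2026] therefore extends to this class and to no larger one. Second, we check the criterion in polynomial time, and show that the cost of handling an arbitrary graph is exponential only in the number of nodes violating it (Theorem 2). Finally, we give exact criteria for settings where only the possible edges, or only the confounding pattern, are known (Theorem 3 and Corollary 2).

## 2 PROBLEM STATEMENT

Let $Y$ be a categorical response, $X=\{X_1,\dots,X_p\}$ a set of features, and $Z$ a categorical domain variable, with joint distribution $P$. We identify variables with the nodes that represent them.

### 2.1 OPTIMAL DOMAIN-INVARIANT SETS

**Definition 1** (Optimal domain-invariant set; Lingjærde et al., 2026)**.** *A set $S\subseteq X$ is an optimal domain-invariant set if:*

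1. $Y\perp Z\mid S$ *(invariance);*
2. $Y\not\perp U\mid S\setminus U$ *for every nonempty $U\subseteq S$ (minimality);*
3. *for every $U\subseteq X\setminus S$, either $Y\perp U\mid S$ or $Y\not\perp Z\mid S\cup U$ (sufficiency).*

Informally, an optimal set has no redundant feature and no invariant superset that says more about $Y$.

### 2.2 THE CAUSAL SETTING

Let $G$ be a directed mixed graph on $V\cup\{Z\}$, where $V=X\cup\{Y\}\cup C$. Bidirected edges represent latent confounding, and directed cycles are allowed. The possibly empty set $C$ consists of selection variables, which are always conditioned on.

We use $\sigma$-separation [Forré and Mooij, 2017, Bongers et al., 2021]. A walk with endpoints outside a set $K$ is *open* given $K$ if:

- every collider on it is an ancestor of $K$; and
- every edge of the walk that points out of a non-collider in $K$ lies on a directed cycle of $G$.

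For $S\subseteq X$ and $U\subseteq (X\setminus S)\cup\{Z\}$, we write $Y\perp_G U\mid S$ if no walk from $Y$ to $U$ is open given $S\cup C$. This is m-separation in acyclic graphs and d-separation in DAGs.

**Assumption 1.** *Every edge at $Z$ is directed out of $Z$, and $Y\perp_G U\mid S$ implies $Y\perp_P U\mid S$.*

Following Lingjærde et al. [2026], $P$ is *$Y$-faithful* if the converse implication holds for $U=\{Z\}$ and for $U\subseteq X\setminus S$. These are the only statements in Definition 1. We therefore read the definition with $\perp_G$, and our results describe the optimal sets of every $Y$-faithful $P$ satisfying Assumption 1.

Deleting $Z$ from $G$ gives the *system graph* $G_0$, with $n$ nodes and $m$ edges. The children of $Z$ form the *target set* $T\subseteq V$. The pair $(G_0,T)$ determines $G$, and we ask for which $G_0$ no choice of $T$ produces two optimal sets.

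Parents, ancestors and descendants, denoted by $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$, are taken in $G_0$ unless stated otherwise. Every node is its own ancestor and descendant. Walks may repeat nodes, but paths may not.

## 3 UNIQUENESS UNDER ARBITRARY SHIFTS

### 3.1 REGIONS AND GATES

An edge of $G_0$ is a *link* if it is bidirected, lies on a directed cycle, or points out of $Y$. A *link path* is a path of links, traversed in either direction, and may have length zero.

**Definition 2** (Region)**.** *For $W\subseteq V$, let $A(W)=\mathrm{An}(W\cup\{Y\}\cup C)$. Let $\mathrm{Reg}(W)$ be the set of nodes joined to $Y$ by a link path inside $A(W)$. A set of this form is a region. A region $R$ is clean if $R\cap T=\varnothing$, and its feature set is*

$$S(R)=(R\cup \mathrm{Pa}(R))\cap X.$$

In an acyclic graph without selection, $S(\mathrm{Reg}(W))$ is the Markov blanket of $Y$ within the ancestral set $A(W)$ [Richardson, 2003]; see Xiang [2026] for Markov blankets with cycles. The following lemma restates Definition 1 in these terms. It uses standard separation arguments and serves only as a tool.

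**Lemma 1.** *The map $R\mapsto S(R)$ is a bijection from the inclusion-maximal clean regions to the optimal domain-invariant sets. An invariant set exists if and only if $\mathrm{Reg}(\varnothing)$ is clean.*

*Proof.* See Section A.1 in the Supplementary Material. □

The second statement is the usual ancestral criterion for the existence of a separator [Richardson and Spirtes, 2002, van der Zander et al., 2019]. Our criterion for uniqueness rests on the next definition, which does not involve $T$.

**Definition 3** (Gate and loose gate)**.** *A node $b\notin A(\varnothing)$ is a gate if some link path from $Y$ to $b$ contains no descendant of $b$ other than $b$. Let $\Gamma$ be the set of gates. For a region $R$, put*

$$\Lambda(R)=(\Gamma\cap A(R))\setminus R.$$

*A gate is loose if it lies in $\Lambda(R)$ for some region $R$. Let $\Lambda$ be the set of loose gates.*

A gate is a node that a region can border without containing it. The gate is loose if another region contains one of its descendants but not the gate itself.

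### 3.2 THE UNIQUENESS CRITERION

Let $B(T)$ be the set of gates from which a link path leads to $T$ without meeting another gate. In particular, $B(T)$ contains every gate in $T$.

**Theorem 1** (Optimal domain-invariant set under a mixed graph)**.** *For any system graph $G_0$, the following are equivalent.*

1. *Every target set has at most one optimal domain-invariant set.*
2. *Every target set consisting of one feature has at most one optimal domain-invariant set.*
3. *$G_0$ has no loose gate.*
4. *An optimal set $S_T$ can be chosen for each $T$ that admits one, in such a way that $T\subseteq T'$ implies $S_{T'}\subseteq S_T$.*

*Suppose that these conditions hold. If $\mathrm{Reg}(\varnothing)$ meets $T$, there is no invariant set. Otherwise, the unique optimal domain-invariant set is*

$$S^*=(R^*\cup\mathrm{Pa}(R^*))\cap X,\qquad R^*=\mathrm{Reg}\big(V\setminus \mathrm{De}(B(T))\big). \tag{1}$$

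*Proof.* A shift on a loose gate produces two regions that cannot be combined. Without loose gates, $R^*$ is clean and contains every clean region. See Sections A.2 and A.3 for the full proof. □

To apply (1), follow links outward from the targets and stop at the first gates reached. Discard these gates and their descendants, and take the Markov blanket of $Y$ in what remains. Condition 4 says that, on exactly these graphs, new shifts never need to bring back a discarded feature.

In a DAG without selection, the links are the edges out of $Y$ and the gates are the children of $Y$. A gate linked to $Y$ is never loose. If $Y\notin T$, then $B(T)=\mathrm{Ch}_Y\cap\mathrm{Ch}_Z$, where $\mathrm{Ch}$ denotes children, and

$$R^*=\{Y\}\cup\big(\mathrm{Ch}_Y\setminus\mathrm{De}(\mathrm{Ch}_Y\cap\mathrm{Ch}_Z)\big).$$

Thus (1) recovers Theorem 1 of Lingjærde et al. [2026].

**Example 1.** Let $C=\varnothing$ and $T=\{X_2\}$, and consider the system graph

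$$Y\to X_1\leftrightarrow X_2\to X_3\leftarrow Y$$

together with two variants.

| Graph | Gates | Loose gates | $B(T)$ | Optimal sets |
|---|---|---|---|---|
| (a) as displayed | $X_1,X_2,X_3$ | $X_2$ | $\{X_2\}$ | $\{X_1\}$ and $\{X_2,X_3\}$ |
| (b) with $X_2\leftrightarrow X_3$ added | $X_1,X_2,X_3$ | none | $\{X_2\}$ | $\{X_1\}$ |
| (c) with $X_2\to X_1$ added | $X_1,X_3$ | none | $\{X_1\}$ | $\{X_2,X_3\}$ |

With the edge $Z\to X_2$, graph (a) is a maximal ancestral graph. Uniqueness therefore fails in the setting proposed in Remark 2 of Lingjærde et al. [2026], even though invariant sets exist. In (b), more confounding restores uniqueness. In (c), the optimal set keeps the shifted feature and discards an unshifted one.

The set $S^*$ is also best for prediction among the sets whose invariance the graph guarantees. This does not require faithfulness; compare Pfister et al. [2021, Theorem 3.5] for DAGs. For a domain $z$ of positive probability and a nonnegative loss $\ell$ on pairs of labels, let

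$$r_z(S)=\inf_f \mathbb E[\ell(Y,f(S))\mid Z=z].$$

**Corollary 1** (Optimality in every domain)**.** *Suppose that Assumption 1 holds, $G_0$ has no loose gate, and $\mathrm{Reg}(\varnothing)$ is clean. Then $Y\perp_P Z\mid S^*$. Moreover, $r_z(S^*)\le r_z(S)$ for every $z$, every $\ell$, and every $S$ with $Y\perp_G Z\mid S$.*

*Proof.* See Section A.4. □

## 4 CHECKING THE CRITERION

### 4.1 KNOWN GRAPHS

Definition 3 refers to all regions, of which there may be exponentially many. We avoid searching through them by using a version of (1) in which some gates are ignored.

For $T,E\subseteq V$, let $B(T,E)$ be the set of nodes in $\Gamma\setminus E$ from which a link path leads to $T$ without meeting another node of $\Gamma\setminus E$. Define

$$\Phi(T,E)=\mathrm{Reg}\big(V\setminus\mathrm{De}(B(T,E))\big), \tag{2}$$

so that $R^*=\Phi(T,\varnothing)$.

**Theorem 2** (Recognition and general graphs)**.** *Let $G_0$ be any system graph, and let $k=|\Lambda|$.*

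1. *$G_0$ has a loose gate if and only if there are a node $v$ and a gate $b\in\mathrm{An}(v)$ such that $\Phi(\{b\},\mathrm{An}(v))$ contains $v$ but not $b$. Hence the conditions of Theorem 1 can be decided in time $O(n^2(n+m))$.*
2. *The set $\Lambda$ can be computed in time $O(2^k n^2(n+m))$, without knowing $k$ in advance.*
3. *For every $T$, the optimal domain-invariant sets are exactly the sets $S(R)$ with $R$ inclusion-maximal among the clean members of $\{\Phi(T,E):E\subseteq\Lambda\}$.*

*Proof.* See Section A.5. □

When the test in part 1 finds a pair $(v,b)$, a shift on $b$ alone yields several optimal sets. The next result shows that testing each single shift for uniqueness would not give an efficient algorithm. It also shows that the dependence on $k$ is needed.

**Proposition 1** (Sharpness)**.** *The following hold already for acyclic graphs without selection.*

1. *For every $k$, some graph with $k$ loose gates has a target set with $2^k$ optimal sets.*
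2. *Given a feature $t$, it is NP-complete to decide whether $t$ is a loose gate, and coNP-complete to decide whether $T=\{t\}$ has at most one optimal set.*
3. *Under the exponential time hypothesis, $\Lambda$ cannot be computed in time $2^{o(k)}n^{O(1)}$.*

*Proof.* See Section A.6. The reduction adapts the forbidden-pairs construction of Gabow et al. [1976], and the coNP statement parallels that of Kim et al. [2026] for adjustment sets. □

### 4.2 PARTIALLY KNOWN GRAPHS

An analyst often draws an edge because it cannot be ruled out. The distribution may then be faithful only to an unknown subgraph, and Example 1 shows that deleting an edge can create a loose gate. We now ask when uniqueness holds in every subgraph. Throughout this subsection, $C=\varnothing$.

**Definition 4** (Conflict)**.** *A conflict consists of distinct features $a,b,c$, an edge $a\leftrightarrow b$, and three paths:*

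- *a directed path $\delta$ from $b$ to $c$;*
- *a link path $\pi$ from $Y$ to $a$ that contains no node of $\delta$;*
- *a link path $\rho$ from $Y$ to $c$ that avoids $a$ and $b$.*

This is Example 1(a) with three of its edges replaced by paths.

**Theorem 3** (A single obstruction)**.** *Let $G_0$ be acyclic. Every graph obtained from $G_0$ by deleting zero or more edges satisfies the conditions of Theorem 1 if and only if $G_0$ contains no conflict. This can be decided in polynomial time.*

*Proof.* See Section A.7. □

We can also leave the directed edges entirely unspecified. Call two nodes *confounded* if a bidirected edge joins them.

**Corollary 2** (Harmless confounding patterns)**.** *Fix the bidirected edges on $X\cup\{Y\}$. The conditions of Theorem 1 hold for every choice of directed edges if and only if each feature is confounded with $Y$, with all other features, or with no node. The same is true if only acyclic choices are considered.*

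*Proof.* See Section A.7. □

For instance, uniqueness survives any number of latent root variables that are all direct causes of $Y$. It also survives arbitrary confounding when one latent variable, such as a batch effect, directly affects every feature.

## 5 CONCLUSION

We have characterized the causal graphs on which no domain shift produces more than one optimal domain-invariant set. The class contains all DAGs, allows confounding, selection and feedback, and can be recognized in polynomial time. Throughout the class, one formula gives the optimal set.

The results are at the population level, concern subsets of features, and require at least partial knowledge of the graph. Estimating the set in (1) from finite samples, for example with a constrained tree learner, is a natural next step.

## References

Stephan Bongers, Patrick Forré, Jonas Peters, and Joris M. Mooij. Foundations of structural causal models with cycles and latent variables. *The Annals of Statistics*, 49(5):2885–2915, 2021.

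Patrick Forré and Joris M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

Harold N. Gabow, Shachindra N. Maheshwari, and Leon J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

Jungsoo Kim, Yeo Dong Youn, Sunghyun Yoo, Sangyeon Cho, and Sanghack Lee. Uniformly optimal nonparametric adjustment: A complete graphical characterization. arXiv:2612.33308, 2026.

Linus Kühne, Felix Schur, and Jonas Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

Camilla Lingjærde, Geir Kjetil Sandve, Arnoldo Frigessi, Sylvia Richardson, and Johan Pensar. Constrained random forest for domain-generalizable classification. In *Uncertainty in Artificial Intelligence*, PMLR 337:3888–3921, 2026.

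Sara Magliacane, Thijs van Ommen, Tom Claassen, Stephan Bongers, Philip Versteeg, and Joris M. Mooij. Domain adaptation by using causal inference to predict invariant conditional distributions. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

Jonas Peters, Peter Bühlmann, and Nicolai Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society Series B*, 78(5):947–1012, 2016.

Niklas Pfister, Evan G. Williams, Jonas Peters, Ruedi Aebersold, and Peter Bühlmann. Stabilizing variable selection and regression. *The Annals of Applied Statistics*, 15(3):1220–1246, 2021.

Thomas Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1):145–157, 2003.

Thomas Richardson and Peter Spirtes. Ancestral graph Markov models. *The Annals of Statistics*, 30(4):962–1030, 2002.

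Mateo Rojas-Carulla, Bernhard Schölkopf, Richard Turner, and Jonas Peters. Invariant models for causal transfer learning. *Journal of Machine Learning Research*, 19(36):1–34, 2018.

Jakob Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. In *Advances in Neural Information Processing Systems*, volume 34, 2021.

Benito van der Zander, Maciej Liśkiewicz, and Johannes Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.

Thomas Verma and Judea Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

Hanqing Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.

---

# Supplementary Material

## A PROOFS AND DERIVATIONS

The maps $A$ and $\mathrm{Reg}$ are monotone, so every region contains $\mathrm{Reg}(\varnothing)$. We use three further facts throughout.

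**(F1)** *If $R$ is a region, then $\mathrm{Reg}(R)=R$. Hence a node of $A(R)$ that is linked to a node of $R$ belongs to $R$.*

Write $R=\mathrm{Reg}(W)$. Then $A(R)\subseteq A(W)$, so $\mathrm{Reg}(R)\subseteq R$. Conversely, each node of $R$ is joined to $Y$ by a link path inside $R\subseteq A(R)$.

**(F2)** *If $R$ is a region, then $\mathrm{Reg}(S(R))=R$. Hence, for regions, $R\subseteq R'$ if and only if $S(R)\subseteq S(R')$.*

We have $S(R)\subseteq A(R)$ and $R\subseteq S(R)\cup\{Y\}\cup C$. Therefore $A(S(R))=A(R)$, and (F1) applies.

**(F3)** *A node $b$ is a gate if and only if some region excludes $b$ and contains a node linked to $b$.*

Suppose $R$ is such a region. By (F1), $b\notin A(R)$. Thus $b\notin A(\varnothing)$, and $R$ contains no descendant of $b$. A link path inside $R$ followed by the link to $b$ shows that $b$ is a gate.

Conversely, let $b$ be a gate. The set $W=V\setminus\mathrm{De}(b)$ is closed under taking ancestors and contains $\{Y\}\cup C$, so $A(W)=W$. The region $\mathrm{Reg}(W)$ excludes $b$ and contains all other nodes of the path in Definition 3.

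### A.1 PROOF FOR LEMMA 1

We first prove two separation statements. They are the Markov blanket argument of Richardson [2003] and the inducing path argument of Verma and Pearl [1990] and Richardson and Spirtes [2002], written for our setting.

**Lemma 2.**

*(a) Suppose that $R=\mathrm{Reg}(W)$ is clean and $S(R)\subseteq S\subseteq A(W)\cap X$. Then*

$$Y\perp_G \big((A(W)\cap X)\setminus S\big)\cup\{Z\}\ \big|\ S.$$

*(b) Let $S\subseteq X$, $U\subseteq (X\setminus S)\cup\{Z\}$ and $R=\mathrm{Reg}((S\cup U)\setminus\{Z\})$. Suppose that $U$ meets $S(R)$, or that $Z\in U$ and $R$ is not clean. Then $Y\not\perp_G U\mid S$.*

*Proof.* (a) Suppose there is an open walk from $Y$ to a node $w$ of the stated set. Every node on an open walk is an ancestor in $G$ of an endpoint or of the conditioning set. The walk therefore lies in $A(W)\cup\{Z\}$.

Since $w\notin R$, the walk has a first node $v$ outside $R$, preceded by some $u\in R$. As $R$ is clean, $v\ne Z$. Thus $v\in A(W)\setminus R$, and the edge of the walk between $u$ and $v$ is not a link. It is therefore directed, lies on no directed cycle, and has a tail other than $Y$.

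This tail belongs to $(R\cup\mathrm{Pa}(R))\setminus\{Y\}\subseteq S\cup C$, so it is not an endpoint. It is then a non-collider that blocks the walk, a contradiction.

(b) Some $w\in U$ belongs to $R$ or is a parent in $G$ of a node $u\in R$. If $w\in R$, take a link path from $Y$ to $w$ inside $R$. Otherwise, take a link path from $Y$ to $u$ inside $R$ and append $u\leftarrow w$.

Any edge of this walk that points out of an interior node is a link whose tail is not $Y$. It therefore lies on a directed cycle, so no non-collider blocks the walk.

Call a collider *closed* if it is not an ancestor of $S\cup C$. All colliders lie in $R$, so each closed collider is an ancestor of $U$ or of $Y$. We modify the walk in two steps.

1. If some closed collider is an ancestor of $U$, take the first one. Replace the rest of the walk by a directed path from it to $U$.
2. Any remaining closed collider is an ancestor of $Y$. If there is one, take the last. Replace the initial part of the walk by the reverse of a directed path from it to $Y$.

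The inserted paths avoid $S\cup C$ and create no colliders. The result is an open walk from $Y$ to $U$. □

We now prove Lemma 1.

**Invariance and existence.** If $S$ is invariant, then $\mathrm{Reg}(S)$ is clean by Lemma 2(b). If $R$ is a clean region, then $S(R)$ is invariant by Lemma 2(a) and (F1). Since every region contains $\mathrm{Reg}(\varnothing)$, the existence statement follows.

**Minimality.** Let $R$ be a region and $\varnothing\ne U\subseteq S(R)$. By (F2) and Lemma 2(b), $Y\not\perp_G U\mid S(R)\setminus U$.

**Sufficiency.** Let $R$ be a maximal clean region, and let $S'\supseteq S(R)$ be invariant. The region $\mathrm{Reg}(S')$ is clean and contains $R$, so it equals $R$. Lemma 2(a), with $W=S'$, gives $Y\perp_G S'\setminus S(R)\mid S(R)$. Hence $S(R)$ is optimal.

**Converse.** Let $S$ be optimal, and put $R=\mathrm{Reg}(S)$ and $S'=A(S)\cap X$. Then $R$ is clean, $\mathrm{Reg}(S')=R$, and $S'$ is invariant by Lemma 2(a).

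Sufficiency gives $Y\perp_G S'\setminus S\mid S$. By Lemma 2(b), $S'\setminus S$ does not meet $S(R)$. As $S(R)\subseteq S'$, we obtain $S(R)\subseteq S$. Lemma 2(a) also gives $Y\perp_G S\setminus S(R)\mid S(R)$, so minimality forces $S=S(R)$.

Suppose a clean region $R'$ strictly contains $R$. Then $S(R')$ is an invariant strict superset of $S$. The minimality of $S(R')$ gives $Y\not\perp_G S(R')\setminus S\mid S$, which contradicts the sufficiency of $S$. Thus $R$ is maximal. Injectivity follows from (F2). □

### A.2 AN ENLARGEMENT LEMMA

Theorems 1 and 2 both rest on the next lemma. It produces a clean region containing $R$ from partial information about the ancestors of $R$.

**Lemma 3.** *Let $T\subseteq V$, and let $R$ be a region disjoint from $T$. If $\Lambda(R)\subseteq E\subseteq A(R)$, then $\Phi(T,E)$ contains $R$ and is disjoint from $T$.*

*Proof.* A node outside $R$ that is linked to $R$ is a gate by (F3). It lies outside $A(R)\supseteq E$ by (F1). Therefore,

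$$\text{a link path can leave } R \text{ only by entering } \Gamma\setminus E. \tag{3}$$

Let $b\in B(T,E)$. A link path leads from $b$ to $T$ and has no further node in $\Gamma\setminus E$. If $b$ were in $R$, then (3) would keep this path inside $R$, which is disjoint from $T$. Hence $b\notin R$. Since $b$ is a gate outside $E\supseteq\Lambda(R)$, it follows that $b\notin A(R)$.

Put $W=V\setminus\mathrm{De}(B(T,E))$. The set $A(R)$ is closed under taking ancestors and avoids $B(T,E)$, so $A(R)\subseteq W$. In particular, $W$ contains $\{Y\}\cup C$. It is also closed under taking ancestors, so $A(W)=W$. Thus

$$R\subseteq \mathrm{Reg}(W)=\Phi(T,E)\subseteq W.$$

Suppose $\Phi(T,E)$ meets $T$, and take a link path from $Y$ to $T$ inside $W$. The path leaves $R$, so by (3) it contains a node of $\Gamma\setminus E$. The last such node belongs to $B(T,E)$, which is disjoint from $W$. This is a contradiction. □

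### A.3 PROOF FOR THEOREM 1

**Condition 3 implies conditions 1 and 4, and formula (1).** If $\mathrm{Reg}(\varnothing)$ meets $T$, there is no invariant set by Lemma 1. Otherwise, clean regions exist, and each satisfies $\Lambda(R)=\varnothing$. Lemma 3, with $E=\varnothing$, shows that $R^*=\Phi(T,\varnothing)$ is clean and contains all of them. By Lemma 1, $S(R^*)$ is the only optimal set.

If $T\subseteq T'$ and both admit an optimal set, the largest region avoiding $T'$ also avoids $T$. It is therefore contained in $R^*$, and (F2) gives condition 4.

**Condition 4 implies condition 1.** Let $R$ be a maximal region avoiding $T$, and put $T'=V\setminus R\supseteq T$. Then $R$ is the largest region avoiding $T'$, so $S_{T'}=S(R)$.

Write $S_T=S(R_1)$, where $R_1$ avoids $T$. Condition 4 and (F2) give $R\subseteq R_1$, and maximality gives $R=R_1$. Hence there is only one maximal region avoiding $T$.

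**Condition 1 implies condition 2.** This is immediate.

**Condition 2 implies condition 3.** Suppose $b\in\Lambda(R)$ for some region $R$. Since $b\notin A(\varnothing)$, it is a feature. By (F3), some region $R'$ excludes $b$ and is linked to it.

Take $T=\{b\}$, so that $R$ and $R'$ are clean. Any region $R''$ containing both has $b\in A(R'')$ and is linked to $b$. By (F1), it contains $b$. Thus $R$ and $R'$ extend to different maximal clean regions, and Lemma 1 gives two optimal sets. □

### A.4 PROOF FOR COROLLARY 1

The invariance of $S^*$ under $P$ follows from Theorem 1 and Assumption 1.

Let $Y\perp_G Z\mid S$, and put $R=\mathrm{Reg}(S)$ and $S'=A(S)\cap X$. The region $R$ is clean by Lemma 2(b), so $R\subseteq R^*$ by Section A.3. By Lemma 2(a) and Assumption 1, the conditional distribution of $Y$ given $(S',Z)$ depends only on $S(R)$. In every domain, a Bayes classifier based on $S'$ can therefore be chosen to depend only on $S(R)$.

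Adding features cannot increase the Bayes risk. Since $S(R)\subseteq S^*$ and $S\subseteq S'$,

$$r_z(S^*)\le r_z(S(R))=r_z(S')\le r_z(S). \qquad\square$$

### A.5 PROOF FOR THEOREM 2

Say that a set $D\subseteq V$ *reveals* a gate $b$ if, for some $v\in\mathrm{De}(b)$, the region $\Phi(\{b\},D\cup\mathrm{An}(v))$ contains $v$ but not $b$. A revealed gate is an ancestor of a region that excludes it, so it is loose.

**Claim.** *If $F\subsetneq\Lambda$, then some $D\subseteq F$ reveals a gate outside $F$.*

Choose an inclusion-minimal region $R$ with $\Lambda(R)\not\subseteq F$, and pick $b\in\Lambda(R)\setminus F$. The set $A(\mathrm{Reg}(\varnothing))=A(\varnothing)$ contains no gate, so $R$ strictly contains $\mathrm{Reg}(\varnothing)$.

Let $R'$ be maximal among the regions strictly contained in $R$, and put $D=\Lambda(R')$. The minimality of $R$ gives $D\subseteq F$.

Since $R$ is connected by links, some $v\in R\setminus R'$ is linked to $R'$. The region $\mathrm{Reg}(R'\cup\{v\})$ contains $R'\cup\{v\}$ and lies in $\mathrm{Reg}(R)=R$. By the choice of $R'$, it equals $R$. It follows that

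$$A(R)=A(R')\cup\mathrm{An}(v).$$

A gate in $A(R')\setminus R$ belongs to $\Lambda(R')=D$. Consequently,

$$\Lambda(R)\subseteq D\cup\mathrm{An}(v)\subseteq A(R). \tag{4}$$

As $b\notin D$, (4) gives $b\in\mathrm{An}(v)$. It also allows us to apply Lemma 3 with $T=\{b\}$ and $E=D\cup\mathrm{An}(v)$. The region $\Phi(\{b\},E)$ contains $R$, and hence $v$, but excludes $b$. Thus $D$ reveals $b$, which proves the claim.

**Cost.** The links are found in time $O(n+m)$ from the strongly connected components. Definition 3 then gives $\Gamma$ in time $O(n(n+m))$.

The set $B(T,E)$ is found by one search along links that starts from $T$ and does not continue past nodes of $\Gamma\setminus E$. One evaluation of (2) therefore takes time $O(n+m)$. Trying all pairs $(v,b)$ finds every gate revealed by a given $D$ in time $O(n^2(n+m))$.

**Part 1.** By the claim with $F=\varnothing$, a loose gate exists if and only if $\varnothing$ reveals a gate. This is the stated test.

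**Part 2.** Start with $F=\varnothing$. While $F$ has an unprocessed subset $D$, process it by adding to $F$ all gates that it reveals. We always have $F\subseteq\Lambda$, so at most $2^k$ subsets are processed. By the claim, $F=\Lambda$ at termination.

**Part 3.** Let $R$ be a maximal clean region. By Lemma 3, $\Phi(T,\Lambda(R))$ is a clean region containing $R$, so it equals $R$. The stated family thus contains every maximal clean region. Each of its other clean members lies inside one of these. The result follows from Lemma 1. □

### A.6 PROOF FOR PROPOSITION 1

**Part 1.** Take $k$ copies of Example 1(a) that share only $Y$, and let $T$ consist of the copies of $X_2$. These are exactly the loose gates. The clean regions are obtained by choosing, in each copy, no feature, only $X_1$, or only $X_3$. There are $2^k$ maximal choices.

**Part 2.** A region $R$ with $t\in\Lambda(R)$ certifies that $t$ is loose. By Lemma 1, there are several optimal sets exactly when two clean regions $R,R'$ exist for which $\mathrm{Reg}(R\cup R')$ is not clean. Both certificates can be checked in polynomial time.

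For hardness, take a 3-CNF formula with $q$ variables and $r\ge1$ clauses. Create features $u,v,t$, a feature $w_\lambda$ for each of the $2q$ literals $\lambda$, and a feature $o_{j,s}$ for the $s$th literal occurrence in clause $j$. For all applicable indices, add the directed edges

$$Y\to u,\qquad Y\to o_{1,s},\qquad t\to v,\qquad w_\lambda\to o_{j,s}\ \text{ if that occurrence is }\lambda,$$

and the bidirected edges

$$u\leftrightarrow t,\qquad o_{j,s}\leftrightarrow o_{j+1,s'},\qquad o_{r,s}\leftrightarrow v,\qquad v\leftrightarrow w_x\leftrightarrow w_{\neg x}\leftrightarrow t\ \text{ for each variable }x.$$

The graph is acyclic. We show that some region contains $v$ but not $t$ if and only if the formula is satisfiable.

Let $R$ be such a region. A link path from $Y$ to $v$ that avoids $t$ passes through an occurrence from every clause, so $R$ contains one from each. Suppose $R$ contained occurrences of both $x$ and $\neg x$. Then $w_x$, $w_{\neg x}$ and $t$ would lie in $A(R)$, and repeated use of (F1) would give $t\in R$. The occurrences in $R$ are therefore consistent and extend to a satisfying assignment.

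Conversely, take a satisfying assignment, and let $W$ consist of $v$ and one true occurrence from each clause. Then $v\in\mathrm{Reg}(W)$. The only nodes of $A(W)$ linked to $t$ have the form $w_{\neg x}$ with $x$ false. The only other link at such a node leads to $w_x\notin A(W)$. Hence $t\notin\mathrm{Reg}(W)$.

The path $Y\to u\leftrightarrow t$ makes $t$ a gate, and its only other descendant is $v$. Thus $t$ is loose exactly when the formula is satisfiable. In that case, $T=\{t\}$ has at least two optimal sets by Section A.3.

If the formula is unsatisfiable, every clean region avoids both $v$ and $t$. It then lies in the set consisting of $Y$, $u$ and all occurrence nodes. This set is itself a clean region, so the optimal set is unique.

**Part 3.** The graph above has $k\le n=O(q+r)$. An algorithm with the stated running time would decide satisfiability in time $2^{o(q+r)}$. Under the exponential time hypothesis, this is impossible by the sparsification lemma of Impagliazzo et al. [2001]. □

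### A.7 PROOFS FOR THEOREM 3 AND COROLLARY 2

**A loose gate yields a conflict.** This step allows directed cycles. Let $b\in\Lambda(R)$. By (F1), no node of $R$ is linked to $b$.

Since $C=\varnothing$ and $b\notin\mathrm{An}(Y)$, there is a directed path $\delta$ from $b$ to a feature $c\in R$. Take a path from $Y$ to $b$ as in Definition 3. Let $a$ be the node preceding $b$, and let $\pi$ be the part ending at $a$. The path $\pi$ contains no descendant of $b$, and hence no node of $\delta$.

As $a$ is linked to $b$, we have $a\notin R$, so $a\notin\{Y,c\}$. The link between $a$ and $b$ does not involve $Y$. It lies on no directed cycle, because $a\notin\mathrm{De}(b)$. It is therefore the edge $a\leftrightarrow b$.

A link path $\rho$ from $Y$ to $c$ inside $R$ completes the conflict. Note also that $b$ is confounded with neither $Y$ nor $c$.

**The equivalence in Theorem 3.** Suppose a subgraph of $G_0$ has a loose gate. It then contains a conflict, which is also a conflict in $G_0$.

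Conversely, given a conflict, keep only $a\leftrightarrow b$ and the edges of $\delta$, $\pi$ and $\rho$. In this subgraph, every directed edge either belongs to $\delta$ or points out of $Y$, and $Y$ is not on $\delta$. Hence $A(\varnothing)=\{Y\}$, and the descendants of $b$ are exactly the nodes of $\delta$. The path $\pi$ followed by $a\leftrightarrow b$ shows that $b$ is a gate.

Let $W$ be the node set of $\rho$. Then $A(W)$ consists of the nodes of $\rho$ and $\delta$, so it excludes $a$. The only link at $b$ is $a\leftrightarrow b$, which gives $b\notin\mathrm{Reg}(W)$. However, $\mathrm{Reg}(W)$ contains the descendant $c$ of $b$. Thus $b$ is loose in the subgraph.

**The algorithm in Theorem 3.** For each ordered pair of confounded features $(a,b)$, let $K$ be the set of nodes joined to $Y$ by link paths avoiding $a$ and $b$. A conflict with this pair exists if and only if some $c\in K\setminus\{Y\}$ satisfies both of the following:

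1. a directed path from $b$ to $c$ has no interior node in $K\cup\{a\}$;
2. a link path from $Y$ to $a$ avoids $b$ and $c$.

Given a conflict, the first node of $\delta$ in $K$ satisfies both conditions. Conversely, the path in the second condition lies in $K\cup\{a\}$, so it is disjoint from the path in the first. Membership of $c$ in $K$ supplies $\rho$. Each condition is checked by one graph search per triple $(a,b,c)$. □

**Corollary 2.** By the first step, a loose gate is confounded with some feature $a$, but with neither $Y$ nor some other feature $c$. The stated confounding condition therefore excludes loose gates for every choice of directed edges.

If the condition fails, there are distinct features $a,b,c$ such that $b$ is confounded with $a$ but with neither $Y$ nor $c$. Choose the directed edges $Y\to a$, $Y\to c$ and $b\to c$, which form an acyclic graph. The path $Y\to a\leftrightarrow b$ makes $b$ a gate. Moreover, $A(\{c\})=\{Y,b,c\}$ and $\mathrm{Reg}(\{c\})=\{Y,c\}$, so $b$ is loose. □
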